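# Deterministic Ultrametric Embeddings Through Rectangle Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

An ultrametric summarizes a dataset by a hierarchy of clusters, and its quality can be measured by how much it distorts distances. For $n$ points in $\mathbb R^d$, Cohen-Addad et al. (2021) approximate the least possible distortion within a factor $c$ with time exponent about $1+2/c^2$, and Bathie & Lagarde (2025) obtain the exponent $1+1/c$. Both algorithms are randomized.

For every $c>1$ and $\varepsilon>0$, we give a *deterministic* $c$-approximation that runs in time $O(d^5n^{1+1/c^2+\varepsilon})$ and in *near-linear space*. We show that any exponent below $1+1/c^2$, even with randomization, would beat Dubiner's bound for the light bulb problem. We also obtain a randomized $O(\sqrt{\log n/\log\log n})$-approximation in near-linear time.

## 1. Introduction

Hierarchical clusterings describe a dataset at all levels of granularity at once. Their metric counterparts are the ultrametrics. The classical linkage algorithms need quadratic time to build one in high dimension, which has motivated the search for faster methods with provable guarantees.

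We study the best ultrametric fit problem $\mathrm{BUF}_\infty$. Given $X\subset\mathbb R^d$, it asks for an ultrametric $\Delta$ with $\|x-y\|\le\Delta(x,y)\le\alpha\|x-y\|$ for all $x,y\in X$ and with $\alpha$ minimum. Farach et al. (1995) solve it exactly in quadratic time. Cohen-Addad et al. (2020) give a $5\gamma$-approximation in time $n^{1+O(1/\gamma^2)}$. The main theorem of Cohen-Addad et al. (2021) states a $(\sqrt2\gamma+\varepsilon)$-approximation in time $n^{1+1/\gamma^2+o(1)}$.

Bathie & Lagarde (2025) observe that the spanner used in these works loses a constant factor in the term $1/\gamma^2$, and they recover that term by another method. They also give a $c$-approximation in time $\tilde O(n^{1+1/c})$, up to a factor logarithmic in the spread (the ratio of the extreme distances). These results give the exponent $1+\min(1/c,2/c^2)$. They rely on random hashing, so the output may violate the guarantee, and they store graphs of polynomially superlinear size.

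### 1.1. Our Results

Our main theorem has a smaller exponent for every $c$, uses no randomness, and needs little more memory than the input.

**Theorem 1.** *For any fixed $c>1$ and $\varepsilon>0$, there is a deterministic algorithm that computes a $c$-approximation for Euclidean instances of $\mathrm{BUF}_\infty$ in time*
$$O\big(d^5\,n^{1+1/c^2+\varepsilon}\big)$$
*and space $O(n(d+\log n))$, regardless of the spread.*

The factor $d^5$ can be dropped when $d=n^{o(1)}$. In any dimension, one initial random projection gives time $O(nd\log n+n^{1+1/c^2+\varepsilon})$. If the ultrametric is only required up to a scaling factor, as in the experiments of Cohen-Addad et al. (2021), then $1/c^2$ improves to $1/(2c^2-1)$ (Section 5.1).

The $o(1)$ in the exponent of Cohen-Addad et al. (2021) does not allow time $n\log^{O(1)}n$ for any $\gamma$. The bound $\tilde O(n^{1+1/c})$ allows it only for $c=\Omega(\log n/\log\log n)$. We improve this threshold quadratically.

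**Theorem 2.** *There is a constant $c_0$ such that, for $c_0\le c\le\sqrt{\log n/\log\log n}$, a $c$-approximation can be computed with probability at least $1-1/n$ in expected time $(nd+n^{1+O(1/c^2)})\log^{O(1)}n$. All hidden constants are absolute.*

Our last result concerns the *light bulb problem* with correlation $\tau$. The input consists of two lists of $n$ uniform vectors in $\{\pm1\}^D$, and we take $D=\lceil\log^5n\rceil$. The vectors are independent, except for one planted pair, with one vector in each list, whose coordinates agree independently with probability $(1+\tau)/2$. The goal is to find that pair.

**Theorem 3.** *Let $c,\theta>1$. Suppose that a $c$-approximation can be computed with probability at least $1-1/n$ in time $n^\theta d^{O(1)}$. Then for every $\tau\in\big(\frac{c^2-1}{c^2+1},1\big)$, the light bulb problem can be solved with probability $1-o(1)$ in time $n^\theta\log^{O(1)}n$.*

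Dubiner (2010) solves the light bulb problem with exponent $2/(1+\tau)$, which equals $1+1/c^2$ at $\tau=\frac{c^2-1}{c^2+1}$. Fast matrix multiplication gives the exponent $2\omega/3\ge4/3$ (Karppa et al., 2016). So for $c\ge\sqrt3$, an exponent below $1+1/c^2$ in Theorem 1 would improve on both. We make no optimality claim for $c$ close to $1$.

Our results are theoretical, and the hidden constants in Theorem 1 are very large.

### 1.2. Related Work

Our algorithm searches for close pairs and for far pairs. With randomization, the exponents of both searches are known. For close pairs within a factor $\gamma$, the exponent $1+1/(2\gamma^2-1)$ is due to Andoni & Razenshteyn (2015). For the diameter within a factor $\beta<\sqrt2$, the exponent $2/\beta^2$ is due to Hajiaghayi & Monemizadeh (2026). The value $1+1/c^2$ results from balancing these two under $\gamma\beta=c$. Our contribution in Theorem 1 is to attain them deterministically and in near-linear space.

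Ahle (2017) and Wei (2019) remove false negatives from near neighbor search by combining dimension reduction with small, verified families of filters. We follow this idea, although their running times remain random. Alman et al. (2020) give deterministic subquadratic algorithms for offline $(1+\varepsilon)$-approximate search using matrix multiplication.

We borrow several other ideas. Enclosing a dense cap in a smaller ball comes from Andoni & Razenshteyn (2015), and spherical filters from Becker et al. (2016). Reflection turns far pairs into close pairs in Goel et al. (2001). Andoni et al. (2018) obtain data-dependent partitions by duality. Our reduction from spanning trees to searches at few scales follows Har-Peled (2001) and Har-Peled et al. (2012).

### 1.3. Technical Overview

A search between sets $A$ and $B$ can proceed by covering the wanted pairs with rectangles $U\times V$ and recursing in each of them. We prove that a very cheap cover exists unless a noticeable fraction of all pairs are already acceptable answers. The proof is probabilistic, but in constant dimension the greedy algorithm finds such a cover.

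We therefore apply it to constant-dimensional sketches, taken from an explicit family of size $M=O(d^2)$. Two kinds of errors must be controlled. A sketch may create many false answers, which can be detected by counting. It may also distort a wanted pair, which cannot be detected. Trying every sketch at each of the $\Theta(\log n)$ levels would be far too expensive.

Instead we run only $M$ recursions. At each level we distribute the $M$ sketches among them by a cyclic shift, chosen to minimize the remaining work. Whatever the shifts are, each wanted pair is rarely distorted in at least one recursion. Each branch may skip a small fraction of the levels, so this recursion never loses the pair.

## 2. Preliminaries

We work in the real RAM with floor, logarithm and exponential. The input points are distinct. The letters $\delta$ and $\eta$ denote small constants that are chosen anew in each section.

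### 2.1. Ultrametric embedding

An ultrametric is a metric satisfying $\Delta(x,y)\le\max(\Delta(x,z),\Delta(z,y))$. It is output as a rooted tree with weighted nodes. Let $\mathrm{OPT}$ be the optimal value of $\alpha$. A *$c$-approximation* is an ultrametric with
$$\|x-y\|\le\Delta(x,y)\le c\cdot\mathrm{OPT}\cdot\|x-y\|\qquad\text{for all }x,y\in X.$$

**Lemma 1.** *If $x$ and $y$ are joined by a path in $X$ whose edges have length at most $r$, then $\|x-y\|\le\mathrm{OPT}\cdot r$.*

*Proof.* An optimal ultrametric is at most $\mathrm{OPT}\cdot r$ on each edge of the path, and hence on $(x,y)$. □

If a map multiplies every distance by a factor in $[1,L]$, then a $c$-approximation for the image is a $cL^2$-approximation for $X$. A randomized algorithm can thus assume $d=O(\log n)$, by the Johnson–Lindenstrauss lemma.

### 2.2. The partner problem

Fix a sign $s\in\{+1,-1\}$ and $\tau\in(0,1)$, and put
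$$\sigma(x,y)=s\,(1-\|x-y\|^2).$$
A pair is *acceptable* if $\sigma(x,y)\ge0$. It is a *target* if $\sigma(x,y)\ge\tau$ and $\|x-y\|\le2$. Thus $s=+1$ concerns close pairs and $s=-1$ concerns far pairs.

- **INPUT:** sets $A,B\subset\mathbb R^d$ of at most $n$ points each.
- **OUTPUT:** for some points $x\in A$, a *partner* $y\in B$ such that $(x,y)$ is acceptable. Every $x$ that belongs to a target pair of $A\times B$ must receive a partner.

### 2.3. Explicit sketches

A linear map $F$ is *faithful* to $(x,y)$ if $\|F(x-y)\|$ lies between $(1-\delta)\|x-y\|$ and $(1+\delta)\|x-y\|$.

**Lemma 2.** *For fixed $\delta,\eta\in(0,1/4)$, there are $k=O(\delta^{-2}\log(1/\eta))$ and $M=O_{\delta,\eta}(d^2)$ explicit linear maps $F_i:\mathbb R^d\to\mathbb R^k$ such that, for every pair, all but at most $\eta M$ of the maps are faithful. Each map can be evaluated in time $O(d\log^{O(1)}(2d))$.*

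*Proof.* Take a $k_1\times d$ matrix $F$ with four-wise independent entries $\pm k_1^{-1/2}$. Such matrices have an explicit sample space of size $O((k_1d)^2)$, with entries computable in polylogarithmic time (Alon et al., 1986). For a unit vector $z$, the variable $\|Fz\|^2$ has mean $1$ and variance at most $2/k_1$. With $k_1=O(1/(\eta\delta^2))$, the norm is therefore preserved within $1\pm\delta/3$ with probability at least $1-\eta/2$.

A uniform $k\times k_1$ matrix with entries $\pm k^{-1/2}$ has the same guarantee (Achlioptas, 2003), and there are constantly many such matrices. Take all compositions. □

## 3. Covering pairs by rectangles

Fix $s$, $\tau$ and $\theta\in(\frac2{1+\tau},2]$. Given measures $a,b$ on a finite set $Z$, define the *cost* of a rectangle $U\times V\subseteq Z\times Z$ as
$$\max(a(U),b(V))\cdot\min(a(U),b(V))^{\theta-1}.$$
The aim of this section is the following lemma.

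**Lemma 3.** *There are $\kappa,\eta_0>0$, depending only on $\tau$ and $\theta$, with the following property. Let $Z$ be a finite subset of the grid $w\mathbb Z^k$, with $w\le1$. Let $a,b$ be measures on $Z$ of mass at most $1$, such that the acceptable pairs have $(a\otimes b)$-measure at most $\eta\le\eta_0$. Then the pairs with $\sigma\ge\tau$ and distance at most $3$ can be covered by rectangles of total cost $O(\eta^\kappa k^2\log(2k/w))$.*

*For fixed $k$ and $w$, the cover is computed deterministically in time $O(|Z|\log(2|Z|))$, and each point occurs in $O(1)$ rectangles.*

### 3.1. Finding one good rectangle

We begin with a dual statement, which does not depend on the dimension.

**Lemma 4.** *There is $\kappa_1>0$ such that the following holds for $\eta$ small enough in terms of $\tau$ and $\theta$. Let $(P,Q)$ be a random pair of points of a finite Euclidean set $Z$, and let $(P',Q')$ be an independent copy. Suppose that $\sigma(P,Q)\ge\tau$ always, and that $\Pr[\sigma(P,Q')\ge0]\le\eta$. Then for any measures $a,b$ of mass at most $1$, there are $U,V\subseteq Z$ with*
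$$a(U)^\theta+b(V)^\theta<\eta^{\kappa_1}\Pr[P\in U,\,Q\in V].$$

*Proof.* For $\xi>0$, the kernel $e^{-\xi\|x-y\|^2}$ is positive semidefinite. So $Z$ can be mapped to a sphere of radius $R=(2-2e^{-\xi})^{-1/2}$ in such a way that a squared distance $z$ becomes $(1-e^{-\xi z})/(1-e^{-\xi})$. This function is increasing, fixes $1$, and tends to $z$ as $\xi\to0$. The map therefore preserves the sign of $\sigma$. For small $\xi$, it decreases $\tau$ so little that $\theta>2/(1+\tau)$ still holds.

We may thus assume that all points have norm $R$. Below, $\delta$ is a small constant, and the constants in $O(\delta)$ depend only on $\tau$ and $R$. We choose $\eta$ after $\delta$.

*Step 1: two nearly minimal balls.* Let $J=\lfloor2R^2/\delta^2\rfloor+1$, and let $m_j=\eta^{\delta^{J-j}}$ for $0\le j\le J$. Let $S_j$ be the minimum of $r_1^2+r_2^2$ over pairs of closed balls such that
$$\Pr[P\in\mathcal B(o_1,r_1),\ Q\in\mathcal B(o_2,r_2)]\ge m_j.$$
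Since $0\le S_j\le2R^2$, some $j<J$ satisfies $S_{j+1}>S_j-\delta^2$.

Fix balls attaining this $S_j$. Let $E$ be the displayed event, $m=\Pr[E]$ and $\mu=m_{j+1}$. Then $m\ge\mu^\delta$ and $\eta\le\mu\le\eta^{\delta^J}$. Put $u=P-o_1$, $v=Q-o_2$ and $o=o_1-o_2$. Note that $r_1,r_2,\|o\|=O(R)$.

If $\|u\|\le r_1$ and $\langle u,z\rangle\ge\delta$ for a unit vector $z$, then $\|u-\delta z\|^2\le r_1^2-\delta^2$. By the choice of $j$, it follows that for every fixed vector $z$,
$$\Pr\big[E,\ |\langle u,z\rangle|>\delta\|z\|\big]\le2\mu,\qquad\Pr\big[E,\ \|u\|^2\le r_1^2-\delta^2\big]\le\mu.\tag{1}$$
The same bounds hold for $v$ and $r_2$.

*Step 2: the directions are correlated.* Let $G$ be the event that $E$ holds, that $\|u\|^2>r_1^2-\delta^2$ and $\|v\|^2>r_2^2-\delta^2$, and that $|\langle u,o\rangle|$ and $|\langle v,o\rangle|$ are at most $\delta\|o\|$. By (1), $\Pr[G]\ge m-6\mu\ge m/2$.

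Put $S=\|o\|^2+r_1^2+r_2^2$. For any values of $u$ and $v$ that occur on $G$, not necessarily together,
$$\sigma(o_1+u,\,o_2+v)=s(1-S)+2s\langle u,v\rangle\pm O(\delta).\tag{2}$$

Both copies satisfy $G$ with probability at least $m^2/4>3\mu$. By (1) and the hypothesis, some such outcome has $|\langle u,v'\rangle|\le\delta\|u\|$ and $\sigma(P,Q')<0$. Hence (2) gives $s(1-S)\le O(\delta)$.

Now apply (2) to $(P,Q)$ on $G$. We get
$$2s\langle u,v\rangle\ \ge\ \tau-s(1-S)-O(\delta)\ =\ \tau S-(1-s\tau)\,s(1-S)-O(\delta).$$
The middle expression is at least $\tau-O(\delta)$, so $\|u\|$ and $\|v\|$ are bounded below by a positive constant independent of $\delta$. The last expression is at least $\tau S-O(\delta)\ge2\tau\|u\|\|v\|-O(\delta)$. Therefore, on $G$, the unit vectors $\hat u=u/\|u\|$ and $\hat v=sv/\|v\|$ satisfy
$$\langle\hat u,\hat v\rangle\ge\tau-O(\delta).\tag{3}$$

*Step 3: a Gaussian filter.* Define
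$$U_0=\{z:\Pr[G,P=z]>m\,a(z)/8\},\qquad V_0=\{z:\Pr[G,Q=z]>m\,b(z)/8\}.$$
Then $\Pr[G,P\in U_0,Q\in V_0]\ge m/4$. Let $g$ be a standard Gaussian vector and let $t=\sqrt{\ln(1/\mu)}$. Let $U$ consist of the points of $U_0$ with $\langle\hat u,g\rangle\ge t$, and $V$ of the points of $V_0$ with $\langle\hat v,g\rangle\ge t$.

Let $p(\lambda)$ be the probability that two unit vectors with inner product $\lambda$ both pass this test. Their projections are $N_1\pm N_2$, for independent centered Gaussians of variances $(1+\lambda)/2$ and $(1-\lambda)/2$. Passing requires $N_1\ge t$, and it is guaranteed when $N_1\in[t+1,t+2]$ and $|N_2|\le1$. Thus
$$p(\lambda)\le e^{-t^2/(1+\lambda)},\qquad p(\lambda)\ge\tfrac16e^{-(t+2)^2/(1+\lambda)}\ \text{ if }\lambda\ge0.$$
For small $\eta$, the lower bound and (3) give
$$\mathbb E_g\Pr[P\in U,Q\in V]\ge\mu^{1/(1+\tau)+O(\delta)}.$$

On the other hand, $a(U)\le(8/m)\Pr[G,P\in U]$. We square this inequality using the two copies. By (1), outside an event of probability $2\mu$, two copies satisfying $G$ have $\langle\hat u,\hat u'\rangle\le O(\delta)$. Hence
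$$\mathbb E_g\,a(U)^2\le\frac{64}{m^2}\big(2\mu+\mu^{1/(1+O(\delta))}\big)\le\mu^{1-O(\delta)}.$$
The same holds for $b(V)$. Since $\theta\le2$, Jensen's inequality yields $\mathbb E_g[a(U)^\theta+b(V)^\theta]\le\mu^{\theta/2-O(\delta)}$.

Let $\zeta=\theta/2-1/(1+\tau)>0$. For small $\delta$, comparing the two expectations gives a vector $g$ with
$$a(U)^\theta+b(V)^\theta<\mu^{\zeta/2}\Pr[P\in U,Q\in V].$$
Take $\kappa_1=\zeta\delta^J/2$. □

### 3.2. From one rectangle to a cover

We now assume the hypotheses of Lemma 3 and set $\kappa=\min(\theta-1,\kappa_1)/5$.

**Claim 1.** *For every probability distribution $\nu$ on the pairs with $\sigma\ge\tau$, some rectangle of positive $\nu$-mass has cost at most $\eta^\kappa$ times its $\nu$-mass.*

*Proof.* Let $\nu_1,\nu_2$ be the marginals of $\nu$, and put $h=\eta^{-1/4}$. Let $U_+=\{z:\nu_1(z)>h\,a(z)\}$ and $V_+=\{z:\nu_2(z)>h\,b(z)\}$. We have $a(U_+)\le1/h$. If $\nu_1(U_+)\ge1/4$, the rectangle $U_+\times Z$ suffices, since it costs at most $\eta^{(\theta-1)/4}$. The case $\nu_2(V_+)\ge1/4$ is symmetric.

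Otherwise, condition $\nu$ on the first point avoiding $U_+$ and the second avoiding $V_+$. The resulting distribution is at most $2\nu$, and its marginals are at most $2ha$ and $2hb$. Independent samples from these marginals form an acceptable pair with probability at most $4h^2\eta=4\sqrt\eta$. Lemma 4 gives a rectangle whose cost is less than $2(4\sqrt\eta)^{\kappa_1}$ times its $\nu$-mass. This suffices for small $\eta$. □

*Proof of Lemma 3.* For $j=0,\dots,k$, partition $\mathbb R^k$ by the grid of cubes of side $4(k+1)$ shifted by $4j(1,\dots,1)$. For a pair at distance at most $3$, each coordinate causes a separation in at most one partition. So the pair lies in a single cube of some partition. It suffices to cover such pairs for each $j$ separately.

Fix $j$, and call a rectangle *local* if both of its sides lie in the same cube. The restrictions of a rectangle $U\times V$ to the cubes have total cost at most
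$$(a(U)+b(V))\min(a(U),b(V))^{\theta-1},$$
which is at most twice its cost. So when $\nu$ is supported on pairs inside cubes, Claim 1 holds for a local rectangle, with $2\eta^\kappa$ in place of $\eta^\kappa$. By linear programming duality, there is a fractional cover by local rectangles of cost at most $2\eta^\kappa$.

For sets of size at most $L$, the greedy algorithm finds a cover whose cost is at most $1+\ln L$ times the fractional optimum (Chvátal, 1979). Here $L\le(4(k+1)/w+1)^{2k}$. Summing over $j$ gives the stated cost. Finally, we group the points into cubes by sorting, and each nonempty cube is a separate instance of constant size. □

## 4. A deterministic algorithm for the partner problem

**Theorem 4.** *For fixed $s$, $\tau$ and $\theta>2/(1+\tau)$, the partner problem can be solved deterministically in time $O(d^5n^\theta)$ and space $O(n(d+\log n))$.*

We assume $d\le n$, since otherwise exhaustive search suffices. Choose $\tau'<\tau$ and $\theta'$ such that $2/(1+\tau')<\theta'<\min(\theta,2)$.

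Index the maps of Lemma 2 by *seeds* $i\in\mathbb Z/M\mathbb Z$. To define $f_i(x)$, round each coordinate of $F_ix$ down to a multiple of $\delta/\sqrt k$, and divide the result by $1-2s\delta$. Rounding changes a distance by at most $\delta$. For small $\delta$, every seed faithful to $(x,y)$ therefore has two properties:

- **(a)** If $(x,y)$ is not acceptable, then neither is $(f_i(x),f_i(y))$.
- **(b)** If $(x,y)$ is a target, then its image has $\sigma\ge\tau'$ and distance at most $3$.

Fix such a $\delta$. Then $k=O(\log(1/\eta))$, and the images lie in a grid of width $\Theta(1/\sqrt k)$. We can thus choose $\eta\le1/6$ so small that Lemma 3, applied with $\tau'$, $\theta'$ and $16\eta$, gives covers of cost at most $1/16$. We also require $\theta'+24\eta<\theta$. Set $H=\lfloor2\log_2(Mn^2)\rfloor+1$.

A *node* is a tuple $(A',B',N,\ell)$ with $|A'|,|B'|\le N$. The counter $\ell$ records skipped levels. The *weight* of the node is $N^{\theta'}8^{-\ell}$.

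**Algorithm 1** Processing a node $(A',B',N,\ell)$ with seed $i$

1. The *load* of $y\in B'$ is the average, over all seeds $i'$, of the number of $x\in A'$ such that $(f_{i'}(x),f_{i'}(y))$ is acceptable. While some $y$ has load above $2\eta N$, assign $y$ as a partner to all $x\in A'$ with $(x,y)$ acceptable, and delete these points from $A'$.
2. Call $i$ *usable* if at most $16\eta N^2$ pairs of $A'\times B'$ have acceptable images under $f_i$. If $i$ is not usable, create the single child $(A',B',N,\ell)$ and stop.
3. Give each point mass $1/N$, and let $a,b$ be the images of $A',B'$ under $f_i$. Compute the cover of Lemma 3.
4. For each rectangle, take the preimages of its sides in $A'$ and $B'$. If both are nonempty, let $N'\le N''$ be their sizes. Cut the larger one into $\lceil N''/N'\rceil$ parts of size at most $N'$. Each part, together with the smaller preimage, forms a child with parameters $N'$ and $\ell$.
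5. If $\ell+1\le\eta H$, also create the *spare* child $(A',B',N,\ell+1)$.

Step 1 does not depend on $i$. By (a), a point $x$ with $(x,y)$ not acceptable contributes at most $\eta$ to the load of $y$. Each iteration therefore deletes more than $\eta N$ points, and there are at most $1/\eta$ iterations.

The full algorithm grows $M$ trees, each with root $(A,B,n,0)$. At depth $j$, tree $i$ uses the seed $i+t_j$. The shifts $t_0,\dots,t_{H-1}$ are fixed in this order, and $t_j$ is chosen to minimize the total weight of all nodes at depth $j+1$.

**Claim 2.** *The total weight at depth $j$ is at most $2^{-j}Mn^{\theta'}$. There is no node at depth $H$.*

*Proof.* Consider a node of weight $W$. After Step 1, the number of pairs with acceptable images is at most $2\eta N^2$ on average over the seeds. So at most one eighth of the seeds are not usable, and each of these gives a child of weight $W$.

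For a usable seed, a rectangle contributes
$$\lceil N''/N'\rceil\,(N')^{\theta'}8^{-\ell}\le2N''(N')^{\theta'-1}8^{-\ell},$$
which is $2W$ times its cost. Step 4 thus creates weight at most $W/8$, and so does Step 5.

For a uniform seed, the children have expected total weight at most $W/8+W/4\le W/2$. A uniform shift gives every node a uniform seed, so the best shift at least halves the total weight.

Finally, every node has weight at least $8^{-\eta H}\ge2^{-H/2}$, whereas $2^{-H}Mn^{\theta'}<2^{-H/2}$. □

**Claim 3.** *If $(x,y)\in A\times B$ is a target, then $x$ receives a partner.*

*Proof.* At each depth, the $M$ trees use $M$ distinct seeds, and at most $\eta M$ of these are unfaithful to $(x,y)$. So some tree uses an unfaithful seed at no more than $\eta H$ depths.

Suppose that $x$ never receives a partner, so that it is never deleted. In this tree we follow a branch whose nodes contain both $x$ and $y$.

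- If the seed is not usable, we take the only child.
- If it is usable and faithful, then by (b) some child from Step 4 contains both points.
- Otherwise we take the spare child. This happens at most $\eta H$ times, so the spare child always exists.

The branch reaches depth $H$, contradicting Claim 2. □

**Claim 4.** *The algorithm runs in time $O(d^5n^\theta)$ and space $O(n(d+\log n))$.*

*Proof.* A ball of radius $1$ contains constantly many grid points. For either sign $s$, the counts in Steps 1 and 2 for one seed are therefore obtained by sorting the images. Processing a node with all seeds in turn takes time $MNd\log^{O(1)}n$.

We do not store the trees. Given $t_0,\dots,t_{j-1}$, we regenerate them depth-first down to depth $j$. In $M$ counters we accumulate the weight that each choice of $t_j$ would produce. The stack uses $O(nH)=O(n\log n)$ words, and the counters use $O(d^2)=O(nd)$. We keep one partner per point.

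Since $M=O(n^2)$, we have $8^{\eta H}=O(n^{24\eta})$. By Claim 2, the sum of $N$ over all nodes is at most $8^{\eta H}\cdot2Mn^{\theta'}$. The $H$ traversals therefore take time
$$M^2d\,n^{\theta'+24\eta}\log^{O(1)}n=O(d^5n^\theta).\qquad\square$$

Claims 3 and 4 prove Theorem 4.

## 5. A $c$-approximation algorithm

We now prove Theorem 1. We assume $d\le n$, since otherwise the exact quadratic algorithm meets our bounds. Fix $\tau\in(0,1)$, $\theta>2/(1+\tau)$ and $\delta\in(0,1/4]$. Put
$$\gamma=(1-\tau)^{-1/2},\qquad\beta=(1+\tau)^{1/2}.$$
A *scale* is an integer power of $1+\delta$.

Like Cohen-Addad et al. (2020), we first compute an approximate Kruskal tree. We then use a single multiplier in place of their cut weights.

### 5.1. A spanning tree, independently of the spread

For a spanning tree $T$ of $X$ and $x\ne y$, let $u_T(x,y)$ be the length of the longest edge on the path from $x$ to $y$, rounded up to a scale. This is an ultrametric, and its tree representation can be built in time $O(n\log n)$.

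**Lemma 5.** *A tree $T$ with $u_T(x,y)\le(1+\delta)^3\gamma\|x-y\|$ for all $x,y$ can be computed deterministically in time $O(d^5n^\theta\log^3n)$ and space $O(n(d+\log n))$.*

*Proof.* We first build a coarse spanning path. In each coordinate, call an interval between consecutive distinct values a *gap*. List the gaps of all coordinates by nonincreasing length. Associate with each point the binary word that records on which side of each gap it lies. If the words of $x$ and $y$ first differ at a gap of length $g$, then $g\le\|x-y\|\le n\sqrt d\,g$.

Let $\Pi$ visit the points in the lexicographic order of their words. A comparison needs one range-minimum query per coordinate on the ranks of the gaps, so $\Pi$ is computed in time $O(nd\log^2n)$. All words between those of $x$ and $y$ share their common prefix. Hence every edge of $\Pi$ between $x$ and $y$ has length at most $n\sqrt d\,\|x-y\|$.

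An edge of $\Pi$ is *active* at scale $r$ if its length lies in $[\delta r/n,\ n\sqrt d\,r]$. Let $X_r$ be the set of endpoints of the active edges. Each edge is active at $O(\log n)$ scales, so $\sum_r|X_r|=O(n\log n)$.

For each nonempty $X_r$, we build a forest that connects all pairs at distance at most $(1+\delta)r$. We use Theorem 4 with $s=+1$ and unit of length $\gamma(1+\delta)r$, so these pairs are exactly the targets. Start with singleton components, all *live*, and repeat the following round until none is live.

1. Number the live components in binary.
2. For each bit position and bit value, solve the partner problem between the live points whose component has that bit value and the other live points.
3. Merge components along the reported pairs, keeping a spanning forest. Components incident to no reported pair stop being live.

Each remaining live component contains at least two previous ones, so there are $O(\log n)$ rounds. No component stops being live while a target joins it to another live component. Hence all targets end up connected, by edges of length at most $\gamma(1+\delta)r$.

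Let $T$ be a minimum spanning tree of the union of $\Pi$ and these forests. This union has $O(n\log n)$ edges. The time and space bounds follow from Theorem 4.

Given $x\ne y$, take the scale with $r/(1+\delta)<\|x-y\|\le r$. On the subpath of $\Pi$ from $x$ to $y$, every inactive edge is shorter than $\delta r/n$. These edges have total length less than $\delta r<\|x-y\|$, so some edge of the subpath is active. Let $x'$ be the start of the first active edge and $y'$ the end of the last one. Then $\|x'-y'\|\le(1+\delta)r$, so the forest on $X_r$ connects $x'$ and $y'$.

The union thus joins $x$ to $y$ by edges of length at most $(1+\delta)^2\gamma\|x-y\|$, and so does its minimum spanning tree. Rounding up costs one more factor $1+\delta$. □

By Lemma 1, we also have $u_T(x,y)\ge\|x-y\|/\mathrm{OPT}$. So $u_T$ is already a $(1+\delta)^3\gamma$-approximation up to scaling. Since $2/(1+\tau)=1+1/(2\gamma^2-1)$, this proves the remark on scaling made after Theorem 1.

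### 5.2. Computing the multiplier

**Lemma 6.** *Given a spanning tree $T$, one can deterministically compute, within the bounds of Lemma 5, a number $L\le(1+\delta)^4\beta\cdot\mathrm{OPT}$ such that $\|x-y\|\le L\,u_T(x,y)$ for all $x,y$.*

*Proof.* Consider the pairs $(K,r)$ where $r$ is a scale, $K$ is a component of the edges of $T$ of length at most $r$, and $K$ contains an edge longer than $r/(1+\delta)$. Any two points $x,y$ lie in such a $K$ with $r=u_T(x,y)$.

Let $K'$ be the set of endpoints of the edges of $K$ of length at least $\delta r/n$. These sets have total size $O(n\log n)$, and a union-find sweep over the scales lists them. Every point of $K$ is within $\delta r$ of $K'$, and $\operatorname{diam}K'>r/(1+\delta)$. Hence $\operatorname{diam}K\le(1+3\delta)\operatorname{diam}K'$.

Let $e$ be the largest distance from a fixed point of $K'$ to the others, so that $e\le\operatorname{diam}K'\le2e$. For each of the $O(1)$ scales $h\in[e/2,2e]$, solve the partner problem on $(K',K')$ with $s=-1$ and unit of length $h$. Let $h_K$ be the largest scale at which a pair is reported.

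One of the tested scales satisfies
$$\beta h\le\operatorname{diam}K'<(1+\delta)\beta h\le2h.$$
At this scale a diametral pair is a target, so $h_K$ exists and $h_K\ge h$. Therefore
$$h_K\le\operatorname{diam}K\le(1+\delta)^4\beta\,h_K.$$
Set $L=(1+\delta)^4\beta\max_{(K,r)}h_K/r$. The right inequality gives $\|x-y\|\le L\,u_T(x,y)$. The left inequality and Lemma 1 give $h_K/r\le\mathrm{OPT}$. □

*Proof of Theorem 1.* Choose $c_1\in(1,c)$ with $1/c_1^2<1/c^2+\varepsilon/2$, and let $\tau=(c_1^2-1)/(c_1^2+1)$. Then $\gamma\beta=c_1$ and $2/(1+\tau)=1+1/c_1^2$, so we may take $\theta=1+1/c^2+\varepsilon/2$. Choose $\delta$ with $(1+\delta)^7c_1\le c$. By Lemmas 5 and 6, the ultrametric $\Delta=L\,u_T$ is a $c$-approximation, and it is computed within the stated bounds. □

## 6. Reaching near-linear time

To prove Theorem 2, we use the ball-carving hash functions of Andoni & Indyk (2006). They are slow to evaluate, but in the dimension we need they can be tabulated.

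*Proof of Theorem 2.* Reduce $d$ to $O(\log n)$, losing a constant factor. Let $k=\lfloor c^2/C\rfloor$ for a large constant $C$, and let $q=10k$. Then $q^{2k}\le\sqrt n$. By the choice of $c_0$, we may assume that $k$ exceeds any given constant.

Draw uniform centers in the torus $(\mathbb R/q\mathbb Z)^k$ until each of its $q^k$ integer points is within distance $k$ of a center. Label each integer point by the first such center. This table is built in expected time $q^{2k}k^{O(1)}$. Let $\Gamma$ be a $k\times d$ standard Gaussian matrix. For a radius $r$, hash $x$ to the label of $\lfloor\Gamma x/r\rfloor\bmod q$. This takes polylogarithmic time.

Suppose that $\|x-y\|\le r$. With probability at least $3/4$, the two integer points are within distance $3\sqrt k$. The balls of radius $k$ around them then share at least the volume of a cap cut off at distance $\frac32\sqrt k$ from the center. This is a constant fraction of a ball, since one coordinate of a uniform point of the ball, divided by $\sqrt k$, is asymptotically standard Gaussian. So $x$ and $y$ collide with probability $\Omega(1)$.

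Suppose instead that $\|x-y\|>20\sqrt k\,r$, and call such a pair *distant*. A collision forces $\Gamma(x-y)/r$ to be within $3k$ of the origin of the torus. The coordinates of this vector modulo $q$ are independent, with densities at most
$$\frac1q+\frac1{20\sqrt{2\pi k}}\le\frac1{30\sqrt k}.$$
A ball of radius $3k$ has volume at most $(15\sqrt k)^k$. So a distant pair collides with probability at most $2^{-k}$.

Concatenate $\lceil2\log_2n/k\rceil$ independent hash functions. A pair $x,y$ within distance $r$ now collides with probability at least some $p=n^{-O(1/k)}\ge2/n$. With probability at least $p-1/n\ge p/2$, their bucket also contains no point distant from $x$. Take $O(p^{-1}\log n)$ repetitions. With high probability, for all $O(n\log n)$ radii used in Lemma 5 and all such pairs, this event occurs in some repetition.

Every call in Lemma 5 can then be answered with $\gamma=20\sqrt k$: in each repetition, each $x\in A$ tests one point of $B$ from its bucket. In Lemma 6 we skip the searches and use $e\le\operatorname{diam}K\le4e$. The resulting approximation factor is $O(\sqrt k)$, which is at most $c$ when $C$ is large. The expected time is $(nd+n^{1+O(1/k)})\log^{O(1)}n$. □

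## 7. A reduction from the light bulb problem

*Proof of Theorem 3.* The assumption on $\tau$ lets us fix $h$ with $c\sqrt{1-\tau}<h<\sqrt{1+\tau}$.

A *run* restricts a list of vectors to a block of $d=\lceil\log^2n\rceil$ coordinates and divides them by $\sqrt{2d}$. It calls the assumed algorithm and returns the classes of the equivalence relation $\Delta\le h$. We use $O(\log^2n)$ disjoint blocks. By Hoeffding's inequality, with probability $1-o(1)$, the planted pair has empirical correlation $\tau+o(1)$ in every block, and all other pairs have correlation $o(1)$.

Suppose that $A'\times B'$ contains the planted pair. In $A'\cup B'$, its distance is $\sqrt{1-\tau}+o(1)$ and all other distances are $1+o(1)$. So $\mathrm{OPT}=1+o(1)$, and a correct run puts the pair in one class. In $A'\cup(-B')$, its distance is $\sqrt{1+\tau}+o(1)>h$, and a correct run separates the pair.

Fix a small constant $\xi>0$. We recurse on subproblems $(A',B')$ with both sides nonempty, starting from the two input lists. Let $m=|A'|+|B'|$. If $m\le\log^4n$, we test all pairs. Otherwise we make up to $\lceil2\log_2n\rceil$ trials, each consisting of a run on $A'\cup B'$ and a run on $A'\cup(-B')$. Each combination of depth, trial and run has its own block. Call a class *giant* if it has more than $(1-\xi)m$ points. We stop at the first trial to which rule 1 or rule 2 applies.

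1. If the first run has no giant class, recurse on each of its classes.
2. Otherwise, if the second run has a giant class, let $O$ be its complement. Cut the giant class into $\lceil1/\xi\rceil$ parts of size at most $2\xi m$. Recurse on $O$ and, for each part $Y$, on $(A'\cap O,B'\cap Y)$ and $(A'\cap Y,B'\cap O)$.
3. If all trials are inconclusive, halve both sides and recurse on the four combinations.

Every child has size at most $(1-\xi)m$, so the depth is $O(\log n)$. Each pair belongs to at most one subproblem per depth. Thus the planted pair takes part in $O(\log^2n)$ runs, each failing with probability at most $\log^{-4}n$. If none fails, every rule preserves the pair, and it is found.

Now consider a subproblem that does not contain the planted pair. Conditioned on the past, its vectors are independent and uniform in the new blocks. The two runs of a trial therefore have a giant class independently and with the same probability $p$. The trial is inconclusive with probability $p(1-p)\le1/4$, so rule 3 applies with probability at most $n^{-4}$. There are at most $n^2$ subproblems per depth. With probability $1-o(1)$, rule 3 is therefore used at most once per depth.

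Rule 1 does not increase $\sum m^\theta$. Neither does rule 2, because $(2\lceil1/\xi\rceil+1)(3\xi)^\theta\le1$ for small $\xi$. Rule 3 adds $O(n^\theta)$ per depth. Each subproblem takes time $m^\theta\log^{O(1)}n$, so the total is $n^\theta\log^{O(1)}n$. □
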